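# Hamiltonian Cycle Problem and Approximate Minimization of the Fundamental Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 1996 Filar and Liu showed that Hamiltonian cycles minimize a diagonal entry of the fundamental matrix. We study how closely this entry, and the trace, can be minimized in polynomial time over the doubly stochastic chains on a graph with $N$ nodes, with holding allowed. On directed graphs a convex program comes within a factor $2N$ for either criterion, and a factor $N^{1-\varepsilon}$ is NP-hard. On connected undirected graphs the two criteria behave differently. The minimum of the diagonal entry is given within a factor 4 by an explicit formula, and a chain within that factor can be found in polynomial time. The trace can be approximated within $O(N^{1/3})$ when degrees are bounded, and a factor $N^{1/3-\varepsilon}$ is NP-hard already for maximum degree five. Both hardness results persist when the input is promised to be Hamiltonian.

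*Key words:* Hamiltonian cycle, fundamental matrix, Kemeny's constant, Hamiltonicity gap, approximation.

## 1 Introduction

In 1996 Filar and Liu [10] added the first two coefficients of Blackwell's expansion [3] at a home node. They proved that the Hamiltonian cycles of a directed graph minimize this sum among deterministic policies. Their functional is a diagonal entry of the fundamental matrix. They closed with two hopes: that these matrices might explain the difficulty of the *Hamiltonian cycle problem* (HCP), and that a criterion of this kind might be suited to numerical minimization.

Borkar, Ejov and Filar [4] extended the characterization to doubly stochastic policies. In [5] they showed that the optimal values of Hamiltonian and non-Hamiltonian graphs are separated by a positive *Hamiltonicity gap*, for which their lower bound tends to zero with $N$. The trace of the fundamental matrix, which is Kemeny's constant, also characterizes Hamiltonian cycles [17, 8, 6]. Its minimization is convex for reversible chains [18], and for general chains there are gradient methods that converge to stationary points [12]. These results make exact minimization NP-hard, but they do not say how near the minimum an efficient method can come.

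We obtain the following approximation factors for doubly stochastic policies that may hold, which is the model of [6].

| Graphs | Criterion | Polynomial time | NP-hard |
|---|---|---|---|
| directed | diagonal entry or trace | $2N$ | $N^{1-\varepsilon}$ |
| undirected | diagonal entry | $4$ | exact value (known) |
| undirected, bounded degree | trace | $O(N^{1/3})$ | $N^{1/3-\varepsilon}$ |

Thus the exponents 1 and 1/3 are exact unless P = NP. The functional of Filar and Liu is easy to approximate on undirected graphs, although its sum over all home nodes is not.

Our reductions use a compressed form of the switch of Fortune, Hopcroft and Wyllie [11]. Björklund, Husfeldt and Khanna [2] used a spanning version of their construction, repeated in a chain, for the longest directed path problem. Here the obstruction must also withstand randomization and the removal of directions. Our algorithms draw on $st$-numberings [9], the logarithmic maximization familiar from graph entropy [7], cycle separators [16] and Seymour's 6-flow theorem [19].

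Section 2 fixes notation and recalls the potential theory we need. Section 3 states the theorems and deduces them from seven lemmata. The four longer proofs are in Section 4.

## 2 Preliminaries, Notation and Review

A graph $G$ has a set $V$ of $N\ge3$ nodes and no loops or repeated arcs. Directed graphs are assumed strongly connected and undirected graphs connected. An edge stands for two opposite arcs.

A *policy* is an irreducible doubly stochastic matrix $P$ such that $P(x,y)>0$ only if $(x,y)$ is an arc or $x=y$. A step from $x$ to $x$ is called *holding*. We use no perturbation. Let $P^*$ have all entries $1/N$. The fundamental matrix $Z(P)=(I-P+P^*)^{-1}$ is the sum of the first two coefficients of Blackwell's expansion. Our criteria are
$$L_v(P)=Z(P)(v,v),\qquad T(P)=\operatorname{tr}Z(P)=\sum_vL_v(P).$$
An algorithm has *factor* $c$ if it always returns a policy whose value is at most $c$ times the infimum.

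Let $X_t$ be the chain, $\tau_v$ the first time $t\ge0$ that it is at $v$, and $\tau_v^+$ the first such time $t\ge1$. By [1, Chapter 2],
$$L_v(P)=\frac1N+\frac{M_v(P)}{N^2},\qquad\text{where } M_v(P)=\sum_x\mathbb E_x\tau_v. \tag{1}$$
One has $L_v(P)\ge (N+1)/(2N)$ and $T(P)\ge(N+1)/2$, and Hamiltonian cycles attain both bounds [4, 17].

Since the stationary distribution is uniform, an excursion from $v$ visits each other node once on average. This gives a useful inequality.

**Lemma 2.1** *Let $w\ge0$ be a function on $V$ with $w(v)=0$. Put $Y=\sum_{t<\tau_v^+}w(X_t)$ and $h_w(x)=\mathbb E_x\sum_{t<\tau_v}w(X_t)$. For every policy,*
$$\Big(\sum_xw(x)\Big)^2\le2\,\mathbb P_v(Y>0)\sum_xw(x)h_w(x).$$
*In particular, if $v\notin A\subset V$, then*
$$|A|^2\le 2M_v(P)\,\mathbb P_v(\text{the chain visits }A\text{ before }\tau_v^+). \tag{2}$$

**Proof:** We have $\mathbb E_vY=\sum_x w(x)$. Also $Y^2\le2\sum_{t\le t'<\tau_v^+}w(X_t)w(X_{t'})$, so the Markov property gives $\mathbb E_vY^2\le2\sum_x w(x)h_w(x)$. Now use $(\mathbb EY)^2\le\mathbb P(Y>0)\,\mathbb EY^2$. For (2), let $w$ be the indicator of $A$. □

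### 2.1 Circulations and Resistance

A *circulation* is a nonnegative function $\varphi$ on arcs and on pairs $(x,x)$ whose inflow and outflow at each node $x$ have a common value $\varphi(x)$. We require its support to be connected. It defines an irreducible chain with transition probabilities $\varphi(x,y)/\varphi(x)$ on the nodes where $\varphi(x)>0$. A policy is a circulation with $\varphi(x)=1$ for all $x$.

The following facts are standard; see [1, 13]. Define the *resistance* by $R(u,u)=0$ and
$$R(u,v)^{-1}=\varphi(u)\,\mathbb P_u(\tau_v<\tau_u^+)\qquad(u\ne v).$$
Then $\mathbb E_u\tau_v+\mathbb E_v\tau_u=R(u,v)\sum_x\varphi(x)$. Hence $R$ is a metric, and for a policy
$$T(P)=1+\frac1{2N}\sum_{u,v}R(u,v). \tag{3}$$

The *potential* of the pair $(u,v)$ is $g(x)=R(u,v)\,\mathbb P_x(\tau_v<\tau_u)$. Write $\delta(x,y)=g(y)-g(x)$. The sum $\sum_y\varphi(x,y)\delta(x,y)$ equals $1$ at $x=u$, equals $-1$ at $x=v$, and vanishes elsewhere. Multiplying it by $g(x)$ and summing gives
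$$\sum_{x,y}\varphi(x,y)\delta(x,y)^2=2R(u,v). \tag{4}$$
Summing it over a set $U$ that contains $u$ but not $v$ gives
$$\sum_{x\in U,\ y\notin U}\big[\varphi(x,y)g(y)-\varphi(y,x)g(x)\big]=1. \tag{5}$$

Existing resistances do not change if we add holding, or add a circulation that shares exactly one node with $\varphi$. In the latter case $g$ extends by a constant. The chain *watched on* a set $W$ comes from a circulation on $W$ with the same values $\varphi(x)$, and it has the same resistances and potentials there.

**Lemma 2.2** *Let $x_0,\dots,x_k$ be a path with $\varphi(x_i,x_{i+1})\ge F>0$ for all $i$. Let*
$$\lambda=\sum_{0<i<k}\big(\varphi(x_i)-\varphi(x_i,x_{i+1})\big)$$
*be its leakage. Then $R(x_0,x_k)\le2/F+2\lambda/F^2$.*

**Proof:** Use the potential of $(x_0,x_k)$ and put $R=R(x_0,x_k)$. Since $\delta(x_0,y)\ge0$ for all $y$, we have $\delta(x_0,x_1)\le1/F$. For $0<i<k$,
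$$F\,|\delta(x_i,x_{i+1})|\le\sum_{y\ne x_{i+1}}\varphi(x_i,y)|\delta(x_i,y)|.$$
Sum along the path and apply Cauchy–Schwarz and (4). This gives
$$R\le \frac1F+\frac{\sqrt{2\lambda R}}F\le\frac1F+\frac R2+\frac{\lambda}{F^2}.\qquad\square$$

## 3 Main Results

Throughout, $\varepsilon>0$ is an arbitrary fixed number.

**Theorem 3.1** *(i) On directed graphs, each of $L_v$ and $T$ can be minimized within a factor $2N$ in polynomial time.*

*(ii) Among directed graphs with in-degrees and out-degrees at most four, it is NP-hard to distinguish Hamiltonian graphs from graphs on which every policy has $L_v(P)>N^{1-\varepsilon}$ for all $v$, and hence $T(P)>N^{2-\varepsilon}$.*

For an undirected graph with home node $r$, let $V_x$ be the set of nodes $y\ne x$ such that every path from $y$ to $r$ contains $x$. Thus $V_r=V\setminus\{r\}$, and any other $V_x$ is empty unless $x$ is a cut node. Put
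$$S=\sum_x|V_x|^2 .$$

**Theorem 3.2** *For every connected undirected graph and every home node $r$,*
$$\frac1N+\frac{S}{2N^2}\ \le\ \inf_PL_r(P)\ \le\ \frac1N+\frac{2S}{N^2}.$$
*A policy within a factor 4 of the infimum can be found in polynomial time. If the graph is 2-connected, one can find a policy with $L_r(P)<1$, which is within a factor 2.*

**Theorem 3.3** *(i) On undirected graphs of maximum degree $\Delta$, the trace $T$ can be minimized within a factor $O(\Delta N^{1/3})$ in polynomial time.*

*(ii) Among undirected graphs of maximum degree at most five, it is NP-hard to distinguish Hamiltonian graphs from graphs on which every policy has $T(P)>N^{4/3-\varepsilon}$.*

The value of a rational policy can be computed in polynomial time. So, unless P = NP, no polynomial time algorithm attains the factor $N^{1-\varepsilon}$, respectively $N^{1/3-\varepsilon}$, even if it is only required to work on Hamiltonian inputs.

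The first four lemmata supply the algorithms. We begin with a convex substitute for $L_v$. The first inequality below is the familiar fact that symmetrization slows a chain down (compare [1, 13]).

**Lemma 3.1** *Let $\bar P=(P+P^{\mathsf T})/2$. The map $P\mapsto M_v(\bar P)$ is convex on policies, and*
$$M_v(P)\le M_v(\bar P)\le2(N-1)M_v(P).$$

**Proof:** The form
$$\mathcal E(f)=\langle f,(I-P)f\rangle=\tfrac12\sum_{x,y}P(x,y)(f(y)-f(x))^2$$
is the same for $P$ and $\bar P$. The restriction $Q$ of $I-\bar P$ to $V\setminus\{v\}$ is positive definite, and $M_v(\bar P)=\mathbf 1^{\mathsf T}Q^{-1}\mathbf 1$. Hence
$$M_v(\bar P)=\max_{f(v)=0}\Big(2\sum_x f(x)-\mathcal E(f)\Big)=\max_{f(v)=0,\ f\ne0}\frac{(\sum_x f(x))^2}{\mathcal E(f)}. \tag{6}$$
The first expression is a maximum of affine functions of $P$, so it is convex. The function $f(x)=\mathbb E_x\tau_v$, computed for $P$, has $\mathcal E(f)=\sum_x f(x)=M_v(P)$. This gives the first inequality.

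Now let $f$ be the corresponding function for $\bar P$, which attains (6). Let its values be $0=f_0<\dots<f_k$, where $k\le N-1$. Put $d_i=f_i-f_{i-1}$, $A_i=\{f\ge f_i\}$ and $\Phi_i=\sum_{x\notin A_i,\,y\in A_i}P(x,y)$. Then
$$\sum_x f(x)=\sum_i|A_i|d_i,\qquad \mathcal E(f)\ge\sum_i\Phi_id_i^2.$$
Under $P$, an excursion from $v$ enters $A_i$ on average $\Phi_i$ times. So (2) gives $|A_i|^2\le2M_v(P)\Phi_i$. By Cauchy–Schwarz, $(\sum_x f(x))^2\le2(N-1)M_v(P)\,\mathcal E(f)$. □

Next let $G$ be undirected with home node $r$. The *top* of a block is its node nearest to $r$. Let $C_x$ consist of the nodes, other than $x$, of the blocks with top $x$. The sets $C_x$ partition $V\setminus\{r\}$. Put $n_y=1+|V_y|$, so that $\sum_{y\in C_x}n_y=|V_x|$.

**Lemma 3.2** *For every policy, $M_r(P)=\sum_x\Psi_x$, where $\Psi_x=\sum_{y\in C_x}n_y\mathbb E_y\tau_x$. For $y\in C_x$,*
$$\mathbb E_y\tau_x=\sum_{z\in C_x}n_z\,\mathbb E_y[\text{number of visits to }z\text{ before }\tau_x]. \tag{7}$$
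*Moreover, $\Psi_x\ge|V_x|^2/2$.*

**Proof:** For $y\in C_x$ we have $\mathbb E_y\tau_r=\mathbb E_y\tau_x+\mathbb E_x\tau_r$. After iterating this identity, the term $\mathbb E_y\tau_x$ appears for exactly $n_y$ starting nodes. This proves the first claim.

An excursion from $z\in C_x$ spends on average $|V_z|$ steps in $V_z$. It meets $V_z$ only if its first step goes there, and it then stays there until it returns to $z$. So each visit to $z$, together with the sojourn in $V_z$ that immediately follows it, lasts $n_z$ steps on average. This proves (7).

Finally, apply Lemma 2.1 at $x$, with $w(y)=n_y$ on $C_x$ and $w=0$ elsewhere. By (7), $\sum_yw(y)h_w(y)=\Psi_x$. □

**Lemma 3.3** *Consider an acyclic directed graph with one source and one sink, in which every node lies on a source–sink path. Give the inner nodes positive integer weights $n_y$ with sum $W$. There is a unit source–sink flow, with throughput $f(y)>0$ at each inner node $y$, such that*
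$$\sum_{y\text{ inner node of }\gamma}\frac{n_y}{f(y)}\le W\qquad\text{for every source–sink path }\gamma. \tag{8}$$
*For rational $\eta>0$, a rational flow satisfying (8) with bound $(1+\eta)W$ can be found in polynomial time.*

**Proof:** Maximize $\sum_yn_y\log f(y)$ over unit flows. The maximizer is positive at all inner nodes. The derivative in the direction of the unit flow along $\gamma$ is $\sum_{y\in\gamma}n_y/f(y)-W$, and it cannot be positive. This is (8).

By (8), the maximizer has $1/W\le f(y)\le1$. On this range the objective is Lipschitz and strongly concave in the throughputs. The ellipsoid method [14] therefore finds a rational unit flow whose throughputs are within a factor $1+\eta$ of the optimal ones. □

**Lemma 3.4** *On a block with $n$ nodes one can find in polynomial time a circulation without holding that is positive at every node, has arc values at most $12n^{1/3}$, and has all resistances bounded by an absolute constant.*

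The remaining lemmata supply the reductions.

**Lemma 3.5** *From a 3-SAT formula one can build in polynomial time a directed graph $D$, with in-degrees and out-degrees at most four, two sources $b,z$ and two sinks $a,b'$, that has the following properties.*

*(i) There are walks from $b$ to $b'$ and from $z$ to $a$, and every node lies on such a walk.*

*(ii) If the formula is satisfiable, then two disjoint paths, from $b$ to $b'$ and from $z$ to $a$, cover all the nodes.*

*(iii) Suppose some nodes are coloured blue and some others red, with $b$ blue and $a$ red. Suppose every coloured non-sink has an out-neighbour of its own colour, and every coloured non-source has an in-neighbour of its own colour. Then $b'$ is blue. If also $z$ is red, the formula is satisfiable.*

Let $s$ be the number of nodes of $D$. Form $D_m$ by placing $m$ copies of $D$ from left to right and adding the *links*
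$$b'^{(i)}\to b^{(i+1)},\qquad a^{(i+1)}\to z^{(i)}\qquad(1\le i<m),$$
together with the arcs $a^{(1)}\to b^{(1)}$ and $b'^{(m)}\to z^{(m)}$. By (i), $D_m$ is strongly connected.

Form an undirected graph $G_\ell$ from $D_m$, with $m=\ell^2$, as follows. Replace each node $x$ by a path of $3\ell$ edges with ends $x^-$ and $x^+$. Replace each arc $x\to y$ by the edge $x^+y^-$. The graph $G_\ell$ is connected and has maximum degree at most five. By (ii), both $D_m$ and $G_\ell$ are Hamiltonian when the formula is satisfiable.

**Lemma 3.6** *If the formula is unsatisfiable and $4$ divides $m$, then every policy on $D_m$ has $L_v(P)\ge N/(2048s^3)$ for all $v$, where $N=ms$.*

**Lemma 3.7** *If the formula is unsatisfiable and $\ell\ge3$, then every policy on $G_\ell$ has $T(P)\ge cN^{4/3}/s^2$. Here $N=(3\ell+1)\ell^2s$ and $c>0$ is an absolute constant.*

**Proof of Theorem 3.1:** (i) Minimize the convex function $L_v(\bar P)$, or $T(\bar P)$, over the polytope $\mathcal P$ of doubly stochastic matrices on $G$. By (1) and Lemma 3.1, a minimizer $P$ is within a factor $2(N-1)$ of the optimum for the original criterion.

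To do this in polynomial time, fix a rational policy $P_0$. For example, sum one directed cycle through each arc, scale, and add holding. Restrict the minimization to $(1-\eta)\mathcal P+\eta P_0$, where $\eta=1/(4N)$. By (6), this raises the factor to at most $2(N-1)/(1-\eta)\le2N-1$. On the restricted set all matrices are irreducible, and the objective and its gradient have bounds of polynomial bit size. The ellipsoid method minimizes it with additive error at most $1/2$. Both criteria exceed $1/2$, so the final factor is at most $2N$.

(ii) Use $D_m$ with $m=4s^C$, where the integer $C=C(\varepsilon)$ is large, and apply Lemma 3.6. □

**Proof of Theorem 3.2:** The lower bound follows from (1) and Lemma 3.2.

For the upper bound, fix $x$ with $C_x\neq\emptyset$. In each block with top $x$, choose a neighbour $x'$ of $x$. Order the block from $x$ to $x'$ so that every other node has an earlier and a later neighbour. Such an *$st$-numbering* exists and can be computed in linear time [9]. Direct all edges of the block forward, and add an arc from $x'$ to a new sink, which is common to all blocks with top $x$. Lemma 3.3 gives a unit flow $f_x$ satisfying (8) with $W=|V_x|$. Identifying the sink with $x$ turns $f_x$ into a circulation.

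Put $\alpha=1$ if $G$ is 2-connected, and $\alpha=1/2$ otherwise. The circulation $\alpha\sum_xf_x$ is positive at every node and has value at most 1 there. Add holding to obtain a policy $P$.

Start the chain at $y\in C_x$. Its moves along arcs of $f_x$ trace a path to the sink of the acyclic graph, and this path extends to a source–sink path. At a node $z\in C_x$ of the path, the chain makes on average $1/(\alpha f_x(z))$ visits before its next such move. By (7) and (8), $\mathbb E_y\tau_x\le|V_x|/\alpha$. Hence $\Psi_x\le|V_x|^2/\alpha$ and $M_r(P)\le S/\alpha$. This proves the upper bound.

For the algorithm take $\eta=N^{-2}$ in Lemma 3.3. Since $S\le N^3$, the resulting value is at most $3/N+2S/N^2$, which is less than four times the lower bound. If $G$ is 2-connected, then $S=(N-1)^2$ and the value is at most
$$\frac1N+(1+N^{-2})\frac{(N-1)^2}{N^2}<1.\qquad\square$$

**Proof of Theorem 3.3:** (i) Sum the circulations of Lemma 3.4 over all blocks, divide by $12\Delta N^{1/3}$, and add holding to obtain a policy. The blocks are glued successively at single nodes, so two nodes of one block have resistance $O(\Delta N^{1/3})$. If a path from $u$ to $v$ uses edges of $k(u,v)$ blocks, then $R(u,v)=O(\Delta N^{1/3})\,k(u,v)$.

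Under any policy, resistances add across a separating node, because hitting times do. Also, distinct nodes have resistance at least 1. Hence every policy has $R(u,v)\ge k(u,v)$, and (3) completes the proof.

(ii) Use $G_\ell$ with $\ell=s^C$, where $C=C(\varepsilon)$ is large, and apply Lemma 3.7. □

## 4 The Remainder of the Proofs

**Proof of Lemma 3.4:** On a bridge use the value 1 in both directions. So let the block $B$ be 2-connected.

*Step 1: separating ears.* Let $A$ be a nonempty set of nodes, and let $K$ be a component of $B-A$ with $|K|\ge2$. An *ear* through $K$ is a path or cycle whose two ends, possibly equal, lie in $A$, and whose nonempty interior lies in $K$. We claim that some ear leaves only components of size at most $|K|/2$ in $K$.

Add to $K$ a node $o$ adjacent to those nodes of $K$ that have a neighbour in $A$. The resulting graph is 2-connected, because $B$ is. Take a cycle through $o$, and suppose its removal leaves a component $K'$ with $|K'|>|K|/2$. The neighbours of $K'$ divide the cycle into at least two segments. Choose a segment that does not have $o$ in its interior, and replace it by a path through $K'$ with the same ends.

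The released nodes have no neighbours in $K'$. So each new component is either a proper subset of $K'$, or is disjoint from $K'$ and has size less than $|K|/2$. After at most $|K|$ repetitions the cycle yields the required ear.

*Step 2: levels.* Put $t=\lceil n^{1/3}\rceil$ and $\Lambda=1024$. Start with $A=\{r\}$ for some node $r$. While $B-A$ has a component $K$ with $|K|>t$, *process* it by adding to $A$ the nodes of an ear $Q_K$ from Step 1. The ends of $Q_K$ are $r$ or interior nodes of the ears of processed components that properly contain $K$.

Give $K$ and $Q_K$ *level* $j$ if $t\Lambda^j<|K|\le t\Lambda^{j+1}$. Let $k$ be the largest level, so that $\Lambda^k\le n/t\le t^2$. If no component is processed, go directly to Step 5.

Two processed components are disjoint or nested, and nested ones differ in size by a factor of at least two. Those with sizes in an interval $(q,2q]$ are therefore disjoint. Summing over dyadic intervals, we find that for $i\le j$
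$$\text{a component of level }j\text{ contains at most }2\Lambda^{j+1-i}\text{ processed components of level }i. \tag{9}$$
Also, a nested sequence has at most ten members on each level.

*Step 3: the circulation.* The union $H_j$ of the ears of level at least $j$ is connected and bridgeless. Seymour's theorem [19] says that every bridgeless graph has an antisymmetric, divergence-free integer flow whose absolute value on each edge is between 1 and 5. Such a flow can be found in polynomial time [20]. Let $\psi_j$ be one on $H_j$, and put
$$w_j=1+\min(j,k-j),\qquad F_j=32^jw_j,\qquad\theta=\sum_{j=0}^kF_j\psi_j,\qquad\varphi=\max(\theta,0).$$
Then $\varphi$ is a circulation. Since $F_{j+1}\ge16F_j$, on an ear of level $j$ we have $|\theta-F_j\psi_j|\le F_j/3$. Thus $\theta$ has the sign of $\psi_j$ there, and
$$F_j/2\le|\theta|\le6F_j\le6F_k\le6t\le12n^{1/3}.$$

*Step 4: resistances.* Let $Q_K$ have level $j$. Any ear that ends at an interior node of $Q_K$ belongs to a processed component inside $K$. By (9), the ends of ears of level $j$ cut $Q_K$ into $O(1)$ segments. The inner nodes of a segment have degree two in $H_j$. So $\varphi$ runs along the whole segment in one direction, with values at least $F_j/2$.

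Leakage from a segment occurs only into ears of lower level. By (9), it is at most
$$\sum_{i<j}4\Lambda^{j+1-i}\cdot6F_i\le24\Lambda^{j+1}\sum_{i\ge0}(i+1)32^{-i}=O(\Lambda^j).$$
By Lemma 2.2 and the triangle inequality, each node of $Q_K$ is within resistance
$$O\big(1/F_j+\Lambda^j/F_j^2\big)=O(w_j^{-2})$$
of an end of $Q_K$. Following ears back to $r$ gives $R(x,r)=O(\sum_jw_j^{-2})=O(1)$ for all $x\in A$.

*Step 5: the remaining nodes.* Each component of $B-A$ now has at most $t$ nodes. Take a spanning tree of it and one edge joining it to $A$. Give these edges the value $t$ in both directions. The earlier resistances do not change. By Lemma 2.2, each new edge has resistance at most $2/t$, so each new node is within resistance 2 of a node of $A$. □

**Proof of Lemma 3.5:** Clauses have at most three literals. By adding the clause $x\vee\neg x$ for each variable $x$, we may assume that every literal occurs. Suppose there are $\nu$ variables, $\mu$ clauses and $d$ occurrences of literals, numbered $1,\dots,d$.

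Take nodes $a_k,b_k$ for $1\le k\le d+1$. For each occurrence $k$ and each $\sigma\in\{0,1\}$, take nodes $e_k^\sigma,p_k^\sigma,q_k^\sigma$ and arcs
$$b_k\to e_k^\sigma\to a_k,\qquad e_k^\sigma\to p_k^{1-\sigma},\qquad p_k^\sigma\to b_{k+1},\qquad p_k^\sigma\to q_k^\sigma\to e_k^\sigma,\qquad a_{k+1}\to q_k^\sigma .$$
Take also nodes $z_0,\dots,z_{\nu+\mu}$, with $z_{\nu+\mu}=a_{d+1}$, and add the following arcs.

- For each literal of variable $i$, with occurrences $k_1<\dots<k_h$, add $z_{i-1}\to p^0_{k_1}$ and $q^0_{k_h}\to z_i$. Also add $q^0_{k_j}\to p^0_{k_{j+1}}$ for $j<h$.
- For each occurrence $k$ in clause $j$, add $z_{\nu+j-1}\to p^1_k$ and $q^1_k\to z_{\nu+j}$. Also add $q_k^1\to p_{k'}^1$ for each later occurrence $k'$ in that clause.

Put $a=a_1$, $b=b_1$, $b'=b_{d+1}$ and $z=z_0$. The degree bound and (i) are immediate from the list of arcs.

(ii) Fix a satisfying assignment, and let $\sigma$ be the truth value of occurrence $k$. Use the paths
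$$b_k\to e_k^\sigma\to p_k^{1-\sigma}\to b_{k+1},\qquad a_{k+1}\to q_k^{1-\sigma}\to e_k^{1-\sigma}\to a_k .$$
Of the six nodes belonging to occurrence $k$, only $p_k^\sigma$ and $q_k^\sigma$ remain. Go from $z_0$ to $z_\nu$ through the occurrences of all false literals. Then go to $z_{\nu+\mu}=a_{d+1}$ through all true occurrences of each clause in turn. This covers every remaining node once.

(iii) Suppose $b_k$ is blue and $a_k$ is red. Then $e_k^\sigma$ is blue and $e_k^{1-\sigma}$ is red for some $\sigma$, which we call the *state* of $k$. Four deductions follow in order.

1. The out-neighbours of $e_k^\sigma$ are $a_k$ and $p_k^{1-\sigma}$, so $p_k^{1-\sigma}$ is blue.
2. The in-neighbours of $e_k^{1-\sigma}$ are $b_k$ and $q_k^{1-\sigma}$, so $q_k^{1-\sigma}$ is red.
3. The out-neighbours of $p_k^{1-\sigma}$ are $q_k^{1-\sigma}$ and $b_{k+1}$, so $b_{k+1}$ is blue.
4. The in-neighbours of $q_k^{1-\sigma}$ are $p_k^{1-\sigma}$ and $a_{k+1}$, so $a_{k+1}$ is red.

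By induction every occurrence has a state, and $b'$ is blue.

If a node $p_k^\sigma$ is red, then by the first deduction $\sigma$ is the state of $k$. Since $b_{k+1}$ is blue, $q_k^\sigma$ is red. Since $e_k^\sigma$ is blue, $q_k^\sigma$ has a red out-neighbour along one of the added arcs.

Suppose now that $z_0$ is red. The last observation produces a red path from $z_0$ through all the $z_i$. For each variable, this path passes through all occurrences of one of its literals, and these have state 0. Declare that literal false. For each clause, the path passes through an occurrence of state 1. Its literal has not been declared false, so it is true. □

The last two proofs sum energy over successive cuts, in the manner of Nash-Williams [15]. For a non-reversible chain this requires showing that the two links of a cut are well connected to each other nearby. Lemma 3.5(iii) provides that connection.

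**Proof of Lemma 3.6:** If $v$ lies in the left half of $D_m$, let $A$ consist of the last $m/4$ copies. Otherwise let $A$ consist of the first $m/4$ copies. The set $A$ can be entered at only one node $u$, and at least $m/4$ copies lie strictly between those of $u$ and $v$. Let $g$ be the potential of this pair, with the left node taken first.

Fix an intermediate copy $i$. Its two left links carry the same flow $\alpha\in(0,1]$. The flow on its internal arcs decomposes into cycles and at most $4s$ paths from $\{b,z\}$ to $\{a,b'\}$. The paths leaving $b$ have total value $\alpha$, and so do the paths entering $a$.

We claim that the copy contains a path from $b$ to $a$ whose arcs each carry at least $\alpha/(8s)$. This is clear if the paths from $b$ to $a$ in the decomposition have total value at least $\alpha/2$. Otherwise there are paths from $b$ to $b'$ and from $z$ to $a$, each of value at least $\alpha/(8s)$. If these were disjoint, colouring them blue and red would contradict Lemma 3.5(iii). So they meet, and the claim follows.

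Extend this path by the link $a^{(i)}\to z^{(i-1)}$. It then has at most $s$ arcs. Applying (5) to the copies left of $i$ gives
$$g(b^{(i)})-g(z^{(i-1)})=1/\alpha.$$
Let $E_i$ be the sum of $P(x,y)\delta(x,y)^2$ over arcs with tail in copy $i$. By Cauchy–Schwarz, $\alpha^{-2}\le s\cdot(8s/\alpha)E_i$, so $E_i\ge1/(8s^2)$.

Summing over $i$ and using (4), we get $R(u,v)\ge m/(64s^2)$. An excursion from $v$ visits $A$ with probability $1/R(u,v)$. By (1) and (2),
$$L_v(P)\ge\frac{|A|^2R(u,v)}{2N^2}\ge\frac{m}{2048s^2}=\frac N{2048s^3}.\qquad\square$$

**Proof of Lemma 3.7:** Put $\bar R=N^{-2}\sum_{x,y}R(x,y)$ and $\rho=24s\bar R$. We shall prove that
$$\rho\ge\frac{\ell}{28\sqrt s}. \tag{10}$$
This suffices, since $T(P)\ge N\bar R/2$ by (3), and $N\le4s\ell^3$. We may assume that $\rho<\ell/16$.

*Step 1: good copies.* Choose a node $o$ with $\sum_xR(o,x)\le N\bar R$. Call $x$ *near* if $R(o,x)\le\rho/2$. Two near nodes have resistance at most $\rho$, and at most $N/(12s)$ nodes are not near.

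Call a copy *good* if each of its $s$ long paths has a near node among the $\ell+1$ nodes of its middle third. At most $N/(12s(\ell+1))\le m/4$ copies are not good. Choose near nodes $u$ and $v$ in the first and last good copies. At least $3m/4-2\ge m/2$ good copies lie strictly between these two. Fix such a copy $i$.

*Step 2: each long path of copy $i$ carries a net flow.* Let $x_0$ be a near node in the middle third of the path. Denote the nodes around it by $x_{-\ell},\dots,x_\ell$. The net flow
$$\omega=P(x_j,x_{j+1})-P(x_{j+1},x_j)$$
is constant along the path.

Use the potential $g$ of $(x_0,u)$, which takes values in $[0,\rho]$. For $0\le j<\ell$, identity (5) with $U=\{x_{-j},\dots,x_j\}$ reads
$$1=P(x_j,x_{j+1})\delta(x_j,x_{j+1})+P(x_{-j},x_{-j-1})\delta(x_{-j},x_{-j-1})+\omega\big(g(x_j)-g(x_{-j})\big).$$
Sum over $j$ and apply Cauchy–Schwarz and (4) to the $2\ell$ arcs involved. This gives
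$$\ell\le\sqrt{2\ell\cdot2\rho}+\ell|\omega|\rho\le\ell/2+\ell|\omega|\rho .$$
Hence $|\omega|\ge1/(2\rho)$.

*Step 3: two links are joined inside the copy.* Watch the chain on the set consisting of $u$, $v$ and all the ends $x^\pm$. Let $\varphi$ be the resulting circulation. It agrees with $P$ on the edges $x^+y^-$, in both directions. Call a pair $\{y,y'\}$ *strong* if
$$\varphi(y,y')+\varphi(y',y)\ge\frac1{8\rho},$$
and call an arc $x\to y$ of $D_m$ strong if $\{x^+,y^-\}$ is.

Let $x$ be a node of copy $i$ of $D$. By conservation at $x^+$, the net flow of $\varphi$ from $x^-$ to $x^+$ equals that of $P$ along the long path. By Step 2, $\{x^-,x^+\}$ is strong. This net flow is shared among at most four edges at each end, so $x$ has a strong in-arc and a strong out-arc in $D_m$. In particular, the four links at copy $i$ are strong.

Consider the strong arcs inside copy $i$ and ignore their directions. Colour the component of $b$ blue and all other nodes red. If $a$ is red, Lemma 3.5(iii) applies and shows that both $b'$ and $z$ are blue. So either $a$ and $b$ lie in one component, or $b'$ and $z$ do. It follows that, on one side of the copy, any two of the four ends of the two links are joined by a path of at most $2s+1\le3s$ strong pairs. These pairs belong to the copy or to its links.

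*Step 4: energy.* Now let $g$ be the potential of $(u,v)$. Let $E_i$ be the sum of $\varphi(y,y')\delta(y,y')^2$ over the ordered pairs in copy $i$ and on its links.

The two links found in Step 3 form a cut between $u$ and $v$. The flows across this cut in the two directions are equal and at most 2. By (5), the values of $g$ at some two of the four ends differ by at least $1/2$. Cauchy–Schwarz along the strong path between them gives
$$\tfrac14\le3s\cdot8\rho\cdot E_i .$$
Each pair is counted in at most two of the $E_i$. So (4) gives $\sum_iE_i\le4R(u,v)\le4\rho$. Therefore
$$\frac m2\cdot\frac1{96s\rho}\le4\rho .$$
Since $m=\ell^2$, we obtain $\rho^2\ge\ell^2/(768s)$, which implies (10). □

## 5 Conclusions

On directed graphs, the setting of [10], no polynomial time scheme for either criterion improves on the convex program of Lemma 3.1 by a power of $N$ in the worst case, unless P = NP. On undirected graphs the diagonal entry does yield to convex optimization, up to a constant factor. At that scale, however, it measures only the arrangement of the cut nodes. Its minimum lies between $1/2$ and $1$ on every 2-connected graph, whether Hamiltonian or not. The trace retains the difficulty of the HCP up to the factor $N^{1/3-\varepsilon}$.

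The hardness results remain valid if holding is forbidden, because a Hamiltonian cycle does not hold. The two algorithms for undirected graphs do use holding, and we do not know the best factors without it. Two further questions remain open. One is whether the constant in Theorem 3.2 can be brought arbitrarily close to 1. The other is the exponent for the trace on undirected graphs of unbounded degree, which our results place between $1/3$ and $1$.
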